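# Learning Large-Scale Poisson DAG Models by Sieving: Sharp Statistical Query Thresholds in Parent Activity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much computation is needed to learn a $p$-node Poisson directed acyclic graphical (DAG) model with arbitrary rate functions when the moralized graph is not given. We assume bounded in-degree and the overdispersion and tail conditions of Park and Raskutti, with conditioning restricted to non-descendants. The cost is governed by the *activity* $\mu$: the largest sum, over the parents of a node, of their worst-case probabilities of being non-zero. For $\mu>1$, statistical query algorithms with constant tolerance need $\Omega(p^{\lceil 2\mu\rceil})$ queries just to output a causal ordering, already at in-degree $\lceil2\mu\rceil$. Conversely, we combine overdispersion with Selberg's sieve to recover the whole DAG with $O(p^{2\lfloor\mu\rfloor+2})$ queries, or from $n=O(\log p)$ samples in time $O(np^{2\lfloor\mu\rfloor+2})$. The in-degree affects only the constants. The two exponents coincide when the fractional part of $\mu$ exceeds $1/2$. Moreover, every positive integer $k$ is a sharp threshold: $O(p^{2k})$ queries suffice if $\mu<k$, and in general do not if $\mu>k$.

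## 1 Introduction

Poisson DAG models describe directional relationships among count variables. Park and Raskutti [1] proved that they are identifiable with arbitrary rate functions, and proposed the OverDispersion Scoring (ODS) algorithm, whose running time is quadratic in the number of nodes $p$. Their analysis of the ordering step takes the moralized graph as known. That graph is supplied by a preliminary Poisson regression which, as they point out, need not be consistent.

Later guarantees for regression-based searches require faithfulness-type or incoherence conditions [2], or log-linear rates together with incoherence [3]. For unrestricted rates and in-degree $d$, the only guaranteed method we know is to score every small conditioning set, which takes order $p^{d+1}$ scores (see [4] for a recent subset-based criterion). This leaves three questions: (1) when is quadratic time possible; (2) what determines the exponent when it is not; and (3) can the cost be avoided by asking only for the ordering?

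We address these questions in terms of the *activity* $\mu$, which bounds the expected number of non-zero parents of a node. When rates are low, as for spike counts in short time bins, $\mu$ is much smaller than $d$. In Section 3 we show that missing parents can always be detected in groups of at most $2\lfloor\mu\rfloor+1$, whatever the rate functions and however the parents depend on each other. In Section 4 we derive an algorithm with running time $O(np^{2\lfloor\mu\rfloor+2})$, which is quadratic in $p$ when $\mu<1$. In Section 5 we prove that, for $\mu>1$, finding the ordering can require $\Omega(p^{\lceil2\mu\rceil})$ statistical queries. All results are under Assumption 2.1, with every model parameter other than $p$ held fixed.

Parities are the standard source of statistical query lower bounds [5, 6, 7]. Bresler, Gamarnik and Shah [8] use them to prove an $\Omega(p^{d/2})$ bound for undirected models, and give faster algorithms for repelling Ising models. Lantz et al. [9] attack parity-like conditionals by heuristic reweighting, and Chandrasekaran and Klivans [10] avoid them by randomly perturbing the input distribution. Closest to our work, Joshi, Misiakiewicz and Srebro [11] characterize the query complexity of a single sparse regression on a known product distribution by a "leap exponent" of the link. They also show that nonlinear functions of the response can lower it.

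Our upper bound controls such leaps uniformly over all rate functions, with dependent inputs of unknown law and unknown ordering. Our lower bound is a direct product theorem: the costs of linearly many hidden parent sets add up. This gains a factor $p$ over the single-parity argument, and that factor is what makes the exponents match.

## 2 Poisson DAG Models

Let $G$ be a DAG on $V=\{1,\dots,p\}$. Write $\mathrm{Pa}(j)$ for the parents of $j$, and $\mathrm{Nd}(j)$ for its non-descendants other than $j$ itself. In a Poisson DAG model the law of $X$ factorizes over $G$, with

$$X_j\mid X_{\mathrm{Pa}(j)}\sim \mathrm{Poisson}\big(g_j(X_{\mathrm{Pa}(j)})\big)$$

for arbitrary positive functions $g_j$. We also write $g_j$ for the random rate. Define

$$\rho_k=\sup_x\big(1-e^{-g_k(x)}\big),\qquad \text{activity}=\max_{j}\sum_{k\in \mathrm{Pa}(j)}\rho_k .$$

For example, if all rates are at most $\Lambda$ and the in-degree is at most $d$, the activity is at most $d(1-e^{-\Lambda})$.

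**Assumption 2.1.** There are constants $m>0$ and $M<\infty$ such that, for all $j$:

- **(A1)** $\mathbb E\,\mathrm{Var}(g_j\mid X_B)\ge m$ whenever $B\subset \mathrm{Nd}(j)$, $|B|\le d$ and $\mathrm{Pa}(j)\not\subset B$.
- **(A2)** $\mathbb E\,e^{g_j}\le M$.

Let $\mathcal P(d,m,M,\mu)$ be the class of models with in-degree at most $d$ and activity at most $\mu$ that satisfy Assumption 2.1.

Condition (A2) is from [1]. Condition (A1) is an averaged form, as in [3], of the condition in [1], and is implied by it. Our hard instances satisfy the stronger *pointwise* (A1): $\mathrm{Var}(g_j\mid X_B=x)>m$ for every $x$ and every $B\subset\mathrm{Nd}(j)$ that misses a parent. The statement in [1] does not restrict $B$ to non-descendants. However, its proofs use only such sets, and the journal version [2] makes this restriction in its identifiability condition.

A *statistical query algorithm* with tolerance $\tau$ [5, 7] adaptively submits functions $\phi:\mathbb N^p\to[-1,1]$. Each time it receives an adversarially chosen number within $\tau$ of $\mathbb E\phi(X)$. Conditional moments, contingency tables and likelihood gradients are all computed from averages of this kind, after truncation.

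## 3 Detectability of Parents

We begin with an example. Let $j$ have $d\ge2$ independent parents, each non-zero with probability $\rho$, and let

$$g_j=1+\tfrac12\prod_{k=1}^d\big(\mathbf 1(X_k>0)-\rho\big).$$

The mean of $X_j$ given any $d-1$ parents equals $1$, so a search based on conditional means must guess all $d$ at once. On the other hand,

$$\mathrm{Var}(X_j\mid X_1)-\mathbb E(X_j\mid X_1)=\tfrac14\big(\rho(1-\rho)\big)^{d-1}\big(\mathbf 1(X_1>0)-\rho\big)^2 .$$

Unless $\rho=1/2$, the overdispersion of $X_j$ reveals each parent separately.

There is a general reason for this. Keep the parents independent, let $g_j$ be any bounded non-constant function, and let $N$ count the non-zero parents. The variable $F=(g_j-g_j(0))^2$ is non-negative and vanishes when $N=0$, so $\mathbb E[FN]\ge\mathbb EF$. If every parent's indicator were uncorrelated with $F$, we would have $\mathbb E[FN]=\mathbb EN\cdot\mathbb EF$. This is impossible when $\mathbb EN<1$. To extend the argument we replace $1-N$ by a sieve polynomial, and we remove the dependence between parents by inverse probability weighting [12].

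It is convenient to measure overdispersion with bounded statistics. Put

$$b_j=e^{-g_j/2},\qquad Y_{j,0}=1,\qquad Y_{j,1}=2^{-X_j},\qquad Y_{j,2}=\mathbf 1(X_j=0),$$

so that $\mathbb E[Y_{j,l}\mid X_{\mathrm{Nd}(j)}]=b_j^{\,l}$. For $B\subset\mathrm{Nd}(j)$ with $|B|\le d$, define

$$\mathrm{OD}(j,B)=\mathbb E Y_{j,2}-\mathbb E\big[\mathbb E(Y_{j,1}\mid X_B)^2\big]=\mathbb E\,\mathrm{Var}(b_j\mid X_B).\tag{1}$$

This score is zero if $\mathrm{Pa}(j)\subset B$. Otherwise it is at least a constant $m_0=m_0(m,M)>0$ (Proposition A.1).

Next set

$$s=\lfloor\mu\rfloor,\qquad \gamma=s+1-\mu,\qquad \eta=\frac{\gamma}{2(s+1)} .$$

Call a node $k$ *quiet* if $\rho_k\le1-\eta$, and *loud* otherwise. With $\pi_k=e^{-g_k}$, define the residuals

$$Z_k=\frac{\mathbf 1(X_k=0)-\pi_k}{\max(\pi_k,\eta)},\qquad Z_T=\prod_{k\in T}Z_k,\tag{2}$$

and, for an integer $R$, the screening score

$$\Gamma(j,B,T)=\max_{x\in\{0,\dots,R\}^B}\ \max_{l\in\{0,1,2\}}\ \big|\mathbb E\big[\mathbf 1(X_B=x)\,Y_{j,l}\,Z_T\big]\big| .\tag{3}$$

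**Theorem 3.1 (Detectability).** *There are positive constants $R,\kappa,D$, depending only on $(d,m,M,\mu)$, such that the following hold for every model in $\mathcal P(d,m,M,\mu)$ and every node $j$.*

*(a) The number $h$ of loud parents of $j$ is at most $s$. If $B\subsetneq\mathrm{Pa}(j)$ contains all of them, then $\Gamma(j,B,T)\ge\kappa$ for some $T\subset\mathrm{Pa}(j)\setminus B$ with $1\le|T|\le2(s-h)+1$.*

*(b) For each $B$ with $|B|\le d$, at most $D$ sets $T\subset V$ with $|T|\le2s+1$ satisfy $\Gamma(j,B,T)\ge\kappa/4$.*

The proof is in the supplementary material. Part (a) says that screening always finds new parents. Part (b) says that it produces only boundedly many false leads. Neither part requires faithfulness, monotonicity or generic parameters.

## 4 Algorithm

Our algorithm has the same three steps as ODS, but interleaves them. Once a node is placed in the ordering its parents are known, so its residual can be estimated and used to screen later nodes. A *candidate* for $j$ is a pair $(B,u)$, where $B$ is a possible parent set and $u$ limits how many nodes may be added to it at once. Hats denote the plug-in estimates specified in Section B.

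> **Algorithm 1: Sieved OverDispersion Scoring**
>
> **Input:** samples or a statistical query oracle, and $(d,m,M,\mu)$.
> **Output:** a causal ordering and the parent sets.
>
> Start with $A=\emptyset$, and repeat until $A=V$:
>
> **Step 1 (candidates).** For every $j\notin A$, close its candidate list under two rules.
> - (i) Add $(B,s-|B|)$ for every $B\subset A$ with $|B|\le\min(s,d)$.
> - (ii) If $(B,u)$ is listed, $T\subset A\setminus B$, $1\le|T|\le2u+1$, $|B\cup T|\le d$ and $\widehat\Gamma(j,B,T)\ge\kappa/2$, add $(B\cup T,u)$.
>
> **Step 2 (ordering).** Choose $j\notin A$ with a candidate $(B,u)$ such that $\widehat{\mathrm{OD}}(j,B)\le m_0/2$. Place $j$ next and add it to $A$.
>
> **Step 3 (edges).** Let $\widehat{\mathrm{Pa}}(j)$ be a smallest $B'\subset B$ with $\widehat{\mathrm{OD}}(j,B')\le m_0/2$. Estimate $Z_j$.

Lists and scores are kept between iterations. After a node enters $A$, old candidates are tested only against sets $T$ that contain it.

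### 4.1 Computational Complexity

Suppose every $\widehat\Gamma$ is within $\kappa/4$ of $\Gamma$. Fix $j$ and $h\le s$. Over the whole run, rule (i) creates at most $p^h$ candidates with $u=s-h$. By Theorem 3.1(b), each candidate has at most $D$ extensions under rule (ii), and a chain of extensions has length at most $d$. So there are $O(p^h)$ candidates with $u=s-h$, each tested against $O(p^{2(s-h)+1})$ sets. The total number of scores is

$$p\sum_{h=0}^{s}O\big(p^{h}\,p^{2(s-h)+1}\big)=O(p^{2s+2}).\tag{4}$$

Each score involves boundedly many columns of the data and takes time $O(n)$.

### 4.2 Statistical Guarantees

**Theorem 4.1 (Recovery of the DAG).** *There are constants $\tau,C>0$, depending only on $(d,m,M,\mu)$, such that for every model in $\mathcal P(d,m,M,\mu)$:*

*(a) Algorithm 1 returns $G$ after at most $Cp^{2\lfloor\mu\rfloor+2}$ statistical queries of tolerance $\tau$.*

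*(b) Given $n\ge C\log(2p/\delta)$ independent samples, it returns $G$ in time $Cnp^{2\lfloor\mu\rfloor+2}$ with probability at least $1-\delta$.*

The proof is in the supplementary material. In particular, if all rates are at most $1/d$, then arbitrary rate functions satisfying Assumption 2.1 can be handled in time $O(p^2\log p)$. No bound on the degree of the moralized graph is needed. Our constants grow faster than exponentially in $d$, and we have not optimized them.

## 5 Lower Bound

We now show how far the exponent can be lowered, even when only the ordering is required.

**Theorem 5.1 (Hardness of the ordering).** *Let $t\ge2$ be an integer and let $\mu>t/2$. There are constants $m,c,C>0$, depending only on $(t,\mu)$, and for every $p\ge C$ a family of Poisson DAG models, such that:*

*(a) Every model in the family has activity at most $\mu$, in-degree $t+1$, moralized degree $2t+1$ and rates at most $\log2$. It satisfies pointwise (A1), and (A2) with $M=2$.*

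*(b) Let $Cp^{-t/4}\le\tau\le1$. For any randomized algorithm making at most $c\,\tau^4p^{t+1}$ queries of tolerance $\tau$, there are a model in the family and a valid oracle for which it outputs a correct causal ordering with probability at most $2^{-cp}$.*

The proof is in the supplementary material. The models contain linearly many pairs of adjacent nodes, and the direction of each edge is masked by parities of unknown source nodes. Taking $t=\lceil2\mu\rceil-1$ and combining with Theorem 4.1 gives our main conclusion.

**Corollary 5.2.** *Fix $\mu>1$, $d\ge\lceil2\mu\rceil$ and $M\ge2$, and then sufficiently small constants $m$ and $\tau$. Let $q^*$ be the number of queries of tolerance $\tau$ needed to recover a causal ordering over $\mathcal P(d,m,M,\mu)$ with probability $2/3$. Then, for large $p$,*

$$c\,p^{\lceil2\mu\rceil}\le q^*\le C\,p^{2\lfloor\mu\rfloor+2},$$

*and the same bounds hold for recovering $G$. If the fractional part of $\mu$ exceeds $1/2$, both problems have complexity $\Theta(p^{2\lceil\mu\rceil})$.*

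Thus $O(p^{2k})$ queries suffice for $\mu<k$, while $\Omega(p^{2k+1})$ are needed for $\mu>k$. The case $k=1$ shows that activity one is the limit of the quadratic complexity sought in [1], among statistical query algorithms.

The obstruction persists when every individual rate is tiny.

**Corollary 5.3.** *Fix $\Lambda>0$ and $d$. Put $\ell=\lfloor(\log2)/\Lambda\rfloor+1$ and $t=\lfloor(d-1)/\ell\rfloor$, and suppose $t\ge2$. Consider the models with in-degree at most $d$ and rates at most $\Lambda$ that satisfy pointwise (A1). For sufficiently small constants $m$ and $\tau$, the query complexity of recovering a causal ordering is $\Omega(p^{t+1})$ and $O(p^{2\lfloor\Lambda d\rfloor+2})$.*

Some gaps remain. The exponents in Corollary 5.2 differ by one when the fractional part of $\mu$ lies in $(0,1/2]$, and by two at integers. For small $\Lambda$ and large $\Lambda d$, Corollary 5.3 places the exponent only between about $1.44\Lambda d$ and $2\Lambda d$. Finally, the lower bounds concern statistical query algorithms. They do not rule out savings from fast matrix multiplication, such as those known for sparse parities [18].

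## References

[1] G. Park and G. Raskutti. Learning large-scale Poisson DAG models based on overdispersion scoring. *NIPS*, 2015.

[2] G. Park and G. Raskutti. Learning quadratic variance function (QVF) DAG models via overdispersion scoring (ODS). *JMLR* 18, 2018.

[3] G. Park and S. Park. High-dimensional Poisson structural equation model learning via $\ell_1$-regularized regression. *JMLR* 20, 2019.

[4] B. Kang, D. Lee, E. Song and G. Park. Local Fisher information enables sparse causal discovery. arXiv:2610.04291, 2026.

[5] M. Kearns. Efficient noise-tolerant learning from statistical queries. *JACM* 45, 1998.

[6] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.

[7] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala and Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. *JACM* 64, 2017.

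[8] G. Bresler, D. Gamarnik and D. Shah. Structure learning of antiferromagnetic Ising models. *NIPS*, 2014.

[9] E. Lantz, S. Ray and D. Page. Learning Bayesian network structure from correlation-immune data. *UAI*, 2007.

[10] G. Chandrasekaran and A. Klivans. Learning juntas under Markov random fields. arXiv:2506.00764, 2025.

[11] N. Joshi, T. Misiakiewicz and N. Srebro. On the complexity of learning sparse functions with statistical and gradient queries. arXiv:2407.05622, 2024.

[12] D. Horvitz and D. Thompson. A generalization of sampling without replacement from a finite universe. *JASA* 47, 1952.

[13] A. Selberg. Lectures on sieves. In *Collected Papers II*, Springer, 1991.

[14] Z. Brady. *Sieves and Iteration Rules*. PhD thesis, Stanford, 2017.

[15] I. Benjamini, O. Gurel-Gurevich and R. Peled. On $k$-wise independent distributions and Boolean functions. arXiv:1201.3261, 2012.

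[16] E. Kushilevitz and Y. Mansour. Learning decision trees using the Fourier spectrum. *SIAM J. Comput.* 22, 1993.

[17] M. Talagrand. Are many small sets explicitly small? *STOC*, 2010.

[18] G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *JACM* 62, 2015.

---

# Supplementary Material

## A Proof of Theorem 3.1

We use three propositions, which are proved at the end of this section.

**Proposition A.1.** *There is $m_0=m_0(m,M)>0$ such that $\mathrm{OD}(j,B)\ge m_0$ for every $B$ as in (A1).*

**Proposition A.2 (Decoupling).** *On an extension of the probability space there are mutually independent variables $I_k\sim\mathrm{Bernoulli}(\rho_k)$, one for each quiet node, such that $I_k=0$ implies $X_k=0$. Moreover, with $\zeta_k=(\rho_k-I_k)/(1-\rho_k)$ and $\zeta_T=\prod_{k\in T}\zeta_k$, we have $\mathbb E[\zeta_T\mid X]=Z_T$ for every set $T$ of quiet nodes.*

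**Proposition A.3 (Sieve).** *Let $K$ be a set of at most $d$ quiet nodes, and put $N=\sum_{k\in K}I_k$ and $\nu=\mathbb EN$. Let $u\in\{0,\dots,s\}$ satisfy $\nu<u+1$. Then there is a polynomial*

$$\Psi=\sum_{T\subset K,\ |T|\le2u+1}\psi_T\,\zeta_T$$

*such that $\Psi\le0$ on $\{N\ge1\}$, $\ \psi_\emptyset\ge(u+1-\nu)^2$, and*

$$\sum_T|\psi_T|\le L:=(s+1)^2(d+1)^{2s+1}(2/\eta)^{s+1}.$$

The polynomial is Selberg's $\Lambda^2\Lambda^-$ lower bound sieve [13] (see also [14]). For equal $\rho_k$, the threshold $\nu<u+1$ also appears in [15, Theorem 27]. We include a proof because we need unequal probabilities and quantitative bounds.

*Proof of Theorem 3.1(a).* If $j$ had $s+1$ loud parents, the activity would exceed $(s+1)(1-\eta)=s+1-\gamma/2>\mu$. Hence $h\le s$. Put $u=s-h$ and $K=\mathrm{Pa}(j)\setminus B$. All nodes of $K$ are quiet, and

$$\nu=\sum_{k\in K}\rho_k\le\mu-h(1-\eta)\le u+1-\gamma/2 .$$

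By (A2), $\mathbb E2^{X_k}=\mathbb Ee^{g_k}\le M$, so

$$\mathbb P(X_k>R)\le M2^{-R}.\tag{5}$$

Choose $R$ with $dM2^{-R}\le m_0/2$. Since $0\le b_j\le1$, Proposition A.1 and (5) give an $x\in\{0,\dots,R\}^B$ with

$$\mathbb P(X_B=x)\,\mathrm{Var}(b_j\mid X_B=x)\ge\frac{m_0}{2(R+1)^d}.$$

Let $b_0\in[0,1]$ be the value of $b_j$ at $X_B=x$, $X_K=0$, and set

$$F=\mathbf 1(X_B=x)\,(b_j-b_0)^2 .$$

Then $\mathbb EF\ge m_0/(2(R+1)^d)$. On $\{N=0\}$ we have $X_K=0$ and hence $F=0$. On $\{N\ge1\}$ we have $\Psi\le0$. Therefore

$$0\ge\mathbb E[F\Psi]=\psi_\emptyset\,\mathbb EF+\sum_{T\ne\emptyset}\psi_T\,\mathbb E[FZ_T].$$

It follows that some non-empty $T\subset K$ with $|T|\le2u+1$ has $|\mathbb E[FZ_T]|\ge\gamma^2\,\mathbb EF/(4L)$.

Both $X_B$ and $Z_T$ are functions of $X_{\mathrm{Nd}(j)}$, so

$$\mathbb E[FZ_T]=\mathbb E\big[\mathbf 1(X_B=x)\,(Y_{j,2}-2b_0Y_{j,1}+b_0^2Y_{j,0})\,Z_T\big].$$

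The right side is at most $4\Gamma(j,B,T)$ in absolute value. This proves (a) with $\kappa=\gamma^2m_0/\big(32L(R+1)^d\big)$.

*Proof of Theorem 3.1(b).* We have $|Z_k|\le1/\eta$ and $\mathbb E[Z_k\mid X_{\mathrm{Nd}(k)}]=0$ for every node $k$. Applying the second fact to the last element of $T$ in a causal ordering gives $\mathbb EZ_T=0$ for $T\neq\emptyset$.

Given $X$, draw independent signs $\sigma_k$ with means $\eta Z_k$. Every non-empty product $\sigma_T$ has mean zero, so the products $(\sigma_T)_{T\subset V}$ are orthonormal. For any function $f$ of $X$ with $|f|\le1$, Bessel's inequality gives

$$\sum_{T\subset V}\eta^{2|T|}\big(\mathbb E[fZ_T]\big)^2=\sum_{T\subset V}\big(\mathbb E[f\sigma_T]\big)^2\le1 .$$

As in Fourier learning [16], this limits the number of large coefficients. Apply it to the at most $3(R+1)^d$ functions $\mathbf 1(X_B=x)Y_{j,l}$ in (3). This gives (b) with $D=48(R+1)^d\kappa^{-2}\eta^{-4s-2}$. ∎

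### A.1 Proof of Proposition A.1

Let $g,g'$ be conditionally independent copies of $g_j$ given $X_B$. By (A1), $\mathbb E(g-g')^2\ge2m$. Choose $z\ge2$ with $2Mz^2e^{-z}\le m$. Since $x^2e^{-x}$ decreases for $x\ge2$, (A2) gives

$$\mathbb E\big[(g-g')^2;\ \max(g,g')>z\big]\le2\,\mathbb E[g^2;\ g>z]\le m .$$

When $\max(g,g')\le z$, we have $|e^{-g/2}-e^{-g'/2}|\ge\frac12e^{-z/2}|g-g'|$. Hence

$$\mathrm{OD}(j,B)=\tfrac12\,\mathbb E\big(e^{-g/2}-e^{-g'/2}\big)^2\ge me^{-z}/8=:m_0 .\qquad∎$$

### A.2 Proof of Proposition A.2

For quiet $k$ we have $\pi_k\ge1-\rho_k\ge\eta$. Given $X$, draw the $I_k$ independently with

$$\mathbb P(I_k=0\mid X)=(1-\rho_k)\,\mathbf 1(X_k=0)/\pi_k .$$

The factor $\mathbf 1(X_k=0)/\pi_k$ has conditional mean one given the variables that precede $k$ in a causal ordering. Removing these factors from last to first gives

$$\mathbb P(I_k=0\text{ for all }k\in T)=\prod_{k\in T}(1-\rho_k)$$

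for every $T$. So the $I_k$ are independent with the stated laws. Finally, $\mathbb E[\zeta_k\mid X]=\mathbf 1(X_k=0)/\pi_k-1=Z_k$, and conditional independence gives the identity for products. ∎

### A.3 Proof of Proposition A.3

For $S\subset K$, let $w_S$ be the probability that $\{k\in K:I_k=1\}=S$. The $\zeta_S$ are orthogonal, and $\mathbb E\zeta_k^2=\rho_k/(1-\rho_k)$, so $w_\emptyset\,\mathbb E\zeta_S^2=w_S$. Put $y(i)=(u+1-i)_+$ and

$$Q=\sqrt{w_\emptyset}\sum_{S\subset K}y(|S|)\,\zeta_S,\qquad \Psi=(1-N)\,Q^2 .$$

Then $\Psi$ has degree at most $2u+1$ and is non-positive on $\{N\ge1\}$. Orthogonality gives

$$\mathbb EQ^2=\mathbb E\,y(N)^2=\mathbb E\big[(u+1-N)\,y(N)\big].$$

On $\{I_k=1\}$ we have $\zeta_k=-1$, and so $Q=\sqrt{w_\emptyset}\sum_{S\not\ni k,\,|S|\le u}\zeta_S$. Therefore

$$\mathbb E[I_kQ^2]=\rho_k\sum_{S\not\ni k,\ |S|\le u}w_S=\rho_k(1-\rho_k)\,\mathbb P(N-I_k\le u)=\mathbb E\big[(\rho_k-I_k)\,y(N)\big].$$

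The last equality follows by conditioning on $I_k$ and using $y(i)-y(i+1)=\mathbf 1(i\le u)$. Summing over $k$ gives $\mathbb E[NQ^2]=\mathbb E[(\nu-N)y(N)]$. Hence

$$\psi_\emptyset=\mathbb E\Psi=(u+1-\nu)\,\mathbb E\,y(N)\ge(u+1-\nu)^2 .$$

Let $\|f\|_*$ be the sum of the absolute coefficients of $f$ in the basis $(\zeta_S)$. With $o_k=\rho_k/(1-\rho_k)\le1/\eta$, we have $\zeta_k^2=o_k+(o_k-1)\zeta_k$, so $\|\zeta_k^2\|_*\le2/\eta$. Consequently

$$\|ff'\|_*\le(2/\eta)^{\deg f}\,\|f\|_*\|f'\|_* .$$

Since $I_k=\rho_k-(1-\rho_k)\zeta_k$, we have $\|1-N\|_*\le d+1$. Also $\|Q\|_*\le(u+1)(d+1)^u$. Together these give $\|\Psi\|_*\le L$. ∎

## B Proof of Theorem 4.1

**The estimates.** Let $Y$ be $[0,1]$-valued, let $|B|\le d$, and write $f(x)=\mathbb E[Y\mid X_B=x]$. Fix an integer $R'$. For each $x\in\{0,\dots,R'\}^B$, query $Y\mathbf 1(X_B=x)$ and $\mathbf 1(X_B=x)$. Let $\widehat f(x)$ be the ratio of the two answers, clipped to $[0,1]$. Set $\widehat f(x)=0$ if the denominator is not positive or $x$ lies outside the box.

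Inside the box, $\mathbb P(X_B=x)\,|\widehat f(x)-f(x)|\le2\tau$. Now round $\widehat f$ down to a multiple of $\tau$. By (5),

$$\mathbb E\big|\widehat f(X_B)-f(X_B)\big|\le\varepsilon:=\tau+2\tau(R'+1)^d+dM2^{-R'} .$$

We use this construction twice.

- With $Y=Y_{j,1}$, let $\widehat{\mathrm{OD}}(j,B)$ be the answer to the query $Y_{j,2}-\widehat f(X_B)^2$. Its error is at most $\tau+2\varepsilon$.
- With $Y=Y_{k,2}$ and $B=\widehat{\mathrm{Pa}}(k)$, substitute $\widehat f$ for $\pi_k$ in (2) to obtain $\widehat Z_k$. Compute $\widehat\Gamma$ by rescaling the answers to the queries $\eta^{|T|}\mathbf 1(X_B=x)Y_{j,l}\widehat Z_T$, for the triple $(j,B,T)$ being tested.

The expression (2) is $\eta^{-2}$-Lipschitz in $\pi_k$ and bounded by $1/\eta$. So if the parent sets of the nodes in $T$ are correct, then

$$|\widehat\Gamma-\Gamma|\le\eta^{-2s-2}\big(\tau+(2s+1)\varepsilon\big).$$

Choose $R'$ large and then $\tau$ small, so that the error in $\widehat{\mathrm{OD}}$ is at most $m_0/4$ and the error in $\widehat\Gamma$ is at most $\kappa/4$.

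**Part (a).** We show by induction that $A$ contains the parents of all its members, and that their estimated parent sets are correct.

The induction hypothesis implies $A\subset\mathrm{Nd}(j)$ for every $j\notin A$. By (1) and Proposition A.1, a set $B\subset A$ with $|B|\le d$ passes the test $\widehat{\mathrm{OD}}(j,B)\le m_0/2$ exactly when $\mathrm{Pa}(j)\subset B$. Hence any node chosen in Step 2 has all its parents in $A$, and Step 3 returns exactly those parents.

It remains to show that Step 2 always has a choice. Take $j\notin A$ with $\mathrm{Pa}(j)\subset A$, and let $H$ be its set of loud parents. Rule (i) lists $(H,s-|H|)$. Whenever $(B,s-|H|)$ is listed with $H\subset B\subsetneq\mathrm{Pa}(j)$, Theorem 3.1(a) shows that rule (ii) lists a strictly larger subset of $\mathrm{Pa}(j)$. So $\mathrm{Pa}(j)$ itself is listed, and it passes the test. The query bound is (4).

**Part (b).** Every query the algorithm can make is specified by boundedly many node indices and boundedly many tables. These tables have bounded size and entries in a fixed finite grid. All queries therefore lie in a fixed family of $O(p^{C'})$ functions bounded by one, where $C'$ is a constant.

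By Hoeffding's inequality and a union bound, $n\ge C\log(2p/\delta)$ samples make all their empirical means $\tau$-accurate with probability at least $1-\delta$. On this event the empirical means form a valid oracle. Part (a) and Section 4.1 then apply. ∎

## C Proof of Theorem 5.1

**The family.** Put

$$a=\min\{1/144,\ (\mu-t/2)/2\},\qquad a_{-1}=a,\qquad a_{+1}=2a,\qquad r=\lfloor p/(4t+2)\rfloor .$$

The nodes consist of $r$ pairs $(U_i,U_i')$ and $2t$ pools, each containing $2r$ *sources*. Any remaining nodes are isolated and are treated as unused sources. Sources have no parents and have rate $\log2$.

For any node $k$, let $\chi_k=1$ if $X_k=0$ and $\chi_k=-1$ otherwise, and write $\chi_S=\prod_{k\in S}\chi_k$. For a source, $\chi_k$ is a uniform sign.

Pair $i$ has a parameter $\theta_i$ with three parts:

- a set $S_i$ containing one source from each of the first $t$ pools;
- a set $S_i'$ containing one source from each of the other $t$ pools;
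- an orientation of the edge between $U_i$ and $U_i'$.

No source is used twice. The rates are

$$\begin{aligned}U_i\to U_i':&\qquad g_{U_i}=a_{\chi_{S_i}},&&g_{U_i'}=a_{\chi_{S_i'}\chi_{U_i}};\\ U_i'\to U_i:&\qquad g_{U_i'}=a_{\chi_{S_i'}},&&g_{U_i}=a_{\chi_{S_i}\chi_{U_i'}}.\end{aligned}$$

We draw $\theta=(\theta_1,\dots,\theta_r)$ uniformly from all admissible choices.

**Part (a).** The degrees, the rate bound and (A2) are immediate. The activity is at most $t/2+2a\le\mu$.

For pointwise (A1), by the law of total variance it suffices to condition on all non-descendants of $j$ except one parent $k$. If $k$ is a source, its only child is $j$, so $\chi_k$ remains uniform and the variance of $g_j$ is $a^2/4$. If $k$ is the other member of the pair, then $X_k$ is conditionally Poisson with rate $a$ or $2a$. It is then non-zero with probability in $[a/2,1/2]$, and the variance of $g_j$ is at least $a^3/4$. So $m=a^3/5$ works.

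**Part (b).** Let $P_\pm=\mathrm{Poisson}(a_{\pm1})$ and $\bar P=(P_++P_-)/2$. For $\mathcal R\subset\{1,\dots,r\}$, let $\mathbb E_{\mathcal R}$ denote expectation under the following law. The sources and the pairs in $\mathcal R$ follow the model, while the nodes of all other pairs are independent draws from $\bar P$. This law depends only on $\theta_{\mathcal R}$. Write $\mathbb E_\theta$ for expectation under the model itself.

The next proposition covers the event that $\mathbb E_{\mathcal R}\phi$ is an invalid answer by witnesses of small total weight, in the spirit of [17].

**Proposition C.1.** *For each query $\phi$, set $\mathcal R$ and value of $\theta_{\mathcal R}$, there are weights $v(J,\theta_J)\ge0$, indexed by non-empty sets $J$ of pairs disjoint from $\mathcal R$, such that:*

*(i) if $|\mathbb E_\theta\phi-\mathbb E_{\mathcal R}\phi|>\tau$, then $\sum_Jv(J,\theta_J)\ge1$;*

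*(ii) $\mathbb E\big[\sum_J2^{|J|}v(J,\theta_J)\,\big|\,\theta_{\mathcal R}\big]\le w:=C_t\tau^{-4}r^{-t}$, where the expectation is over $\theta$ and $C_t$ depends only on $t$.*

We build an oracle that maintains a set $\mathcal R$ of revealed pairs, initially empty. On a query $\phi$, as long as $|\mathbb E_\theta\phi-\mathbb E_{\mathcal R}\phi|>\tau$, it draws $J$ with probability proportional to $v(J,\theta_J)$ and adds $J$ to $\mathcal R$. It then answers $\mathbb E_{\mathcal R}\phi$. The loop ends because the difference is zero once all pairs are revealed, so the oracle is valid. By (i), each $J$ is drawn with probability at most $v(J,\theta_J)$.

Fix the algorithm's random seed, and assume without loss of generality that it makes exactly $q$ queries. A *record* $\omega$ lists, for each query, the successive revelations $(J,\theta_J)$ made while answering it. The record determines all queries, answers and weights, as well as the output. Given $\theta$, the probability of $\omega$ is zero unless $\theta$ agrees with $\omega$. If it agrees, the probability is at most the product of the weights in $\omega$.

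Condition only on $\theta$ agreeing with $\omega$. The unrevealed orientations are then still independent and uniform. So the ordering determined by $\omega$ is correct with probability at most $2^{-(r-|\mathcal R(\omega)|)}$, where $\mathcal R(\omega)$ is the final revealed set. Expanding the probability of agreement by the chain rule gives

$$\mathbb P(\text{correct})\le2^{-r}\sum_\omega\ \prod_{(J,\theta_J)\in\omega}2^{|J|}\,v(J,\theta_J)\,\mathbb P(\theta_J\mid\theta_{\mathcal R}),$$

where in each factor $\mathcal R$ is the set revealed just before $J$.

By (ii), summing over one revelation contributes at most $w$, whatever came before it. For $w\le1/2$, summing over all finite sequences of revelations for one query therefore contributes at most $\sum_{i\ge0}w^i\le4^w$. Summing from the last query to the first, we obtain

$$\mathbb P(\text{correct})\le2^{-r+2wq}.$$

For suitable $C$ and $c$, the hypotheses on $\tau$ and $q$ ensure $w\le1/2$ and $q\le r/(4w)$. The success probability is then at most $2^{-r/2}$. This remains true after averaging over the seed, so it holds for some fixed $\theta$. ∎

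### C.1 Proof of Proposition C.1

**Expansion of the likelihood.** Put $\xi=(P_+-P_-)/(P_++P_-)$, so that $P_\pm=(1\pm\xi)\bar P$. Under $\bar P$, the function $\xi$ has mean zero and satisfies $|\xi|\le1$. Also

$$\mathbb E_{\bar P}\,\xi^2\le\mathbb E_{\bar P}|\xi|=d_{\mathrm{TV}}(P_+,P_-)\le a\le 12^{-2}.$$

Call the product law with $\mathcal R=\emptyset$ the *null law*. If $U_i\to U_i'$, pair $i$ contributes the following factor to the likelihood ratio of the model against the null law:

$$\big(1+\chi_{S_i}\xi(X_{U_i})\big)\big(1+\chi_{S_i'}\chi_{U_i}\xi(X_{U_i'})\big)=1+\sum_{e=1}^3\chi_{S_i^e}\,f_{i,e}.$$

Here $S_i^1=S_i$, $S_i^2=S_i'$ and $S_i^3=S_i\cup S_i'$. Each $f_{i,e}$ is a function of the pair alone, with null mean zero and $L^2$ norm at most $1/12$. The other orientation gives an expansion with the same properties.

Average $\phi$ over the revealed pairs and their sources, using their true law. This gives a function $\bar\phi$ of the remaining variables. It satisfies $|\bar\phi|\le1$ and depends on $\theta$ only through $\theta_{\mathcal R}$.

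Regard each remaining pair as one coordinate and each remaining source as one coordinate. Under the null law, $L^2$ has the Hoeffding decomposition into orthogonal spaces $H_W$. The space $H_W$ is the closed span of products of mean-zero functions, one for each coordinate in $W$. Let $\alpha(W)$ be the norm of the projection of $\bar\phi$ onto $H_W$. Then $\sum_W\alpha(W)^2\le1$.

For $e\in\{1,2,3\}^J$, put $W(J,e)=J\cup\bigcup_{i\in J}S_i^{e_i}$ and $\alpha_{J,e}=\alpha(W(J,e))$. Since no source is used twice, the function $\prod_{i\in J}\chi_{S_i^{e_i}}f_{i,e_i}$ lies in $H_{W(J,e)}$ and has norm at most $12^{-|J|}$. Multiplying out the likelihood ratio gives

$$|\mathbb E_\theta\phi-\mathbb E_{\mathcal R}\phi|\le\sum_{k\ge1}12^{-k}A_k,\qquad A_k=\sum_{|J|=k}\sum_e\alpha_{J,e}.\tag{6}$$

**The weights.** Put $\beta_i=\sum_{e=1}^3\alpha_{\{i\},e}$. Let $v=v_1+v_2+v_3$, where

$$v_1(\{i\})=2\tau^{-2}\beta_i^2,\qquad v_2(\{i,i'\})=8\tau^{-4}r^2\beta_i^2\beta_{i'}^2\quad(i\ne i'),$$

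$$v_3(J)=\tau^{-2}\,12^{-k}\binom rk\sum_e\alpha_{J,e}^2\quad(k=|J|\ge2),$$

and all other values are zero. Given $\phi$ and $\theta_{\mathcal R}$, the weight of $J$ depends only on $\theta_J$.

**Proof of (i).** If the left side of (6) exceeds $\tau$, then $A_k>6^k\tau$ for some $k$. If $k\ge2$, Cauchy–Schwarz over the at most $3^k\binom rk$ terms of $A_k$ gives $\sum_{|J|=k}v_3(J)\ge1$. If $k=1$, then

$$\tau^2<\sum_i\beta_i^2+\sum_{i\ne i'}\beta_i\beta_{i'},$$

so one of the two sums exceeds $\tau^2/2$. In the first case $\sum v_1\ge1$. In the second case Cauchy–Schwarz gives $\sum v_2\ge1$.

**Proof of (ii).** All expectations below are conditional on $\theta_{\mathcal R}$. Each pool has $r'=2r-|\mathcal R|\ge r$ unrevealed sources.

Fix $J$ and $e$, and let $k=|J|$. Note that $k\le r-|\mathcal R|\le r'/2$. The set $W(J,e)$ contains a uniformly random $k'$-subset of the unrevealed sources in each of the first $t$ pools, and a uniformly random $k''$-subset in each of the other $t$. These subsets are independent, and $k',k''\le k\le k'+k''$. Therefore

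$$\binom{r'}{k'}\binom{r'}{k''}\ge\binom{r'}{k'}\binom{r'}{k-k'}\ge\binom{r'}{k}\ge\binom rk ,$$

and $W(J,e)$ takes any given value with probability at most $\binom rk^{-t}$. Since $W$ determines $J$, and $\sum_W\alpha(W)^2\le1$,

$$\mathbb E\sum_{|J|=k}\sum_e\alpha_{J,e}^2\le3^k\binom rk^{-t}.\tag{7}$$

For $2\le k\le r$ we have $\binom rk\ge(r/k)^2$. Since $t\ge2$, this gives $\binom rk^{1-t}\le(k/r)^t$. Hence

$$\mathbb E\sum_J2^{|J|}v_3(J)\le\tau^{-2}\sum_{k=2}^r2^{-k}\binom rk^{1-t}\le\tau^{-2}r^{-t}\sum_{k\ge2}2^{-k}k^t .$$

The case $k=1$ of (7) gives $\mathbb E\sum_i\beta_i^2\le9r^{-t}$, so $v_1$ contributes at most $36\tau^{-2}r^{-t}$.

If we also condition on $\theta_i$, each pool still has at least $r$ free sources. The same argument then gives $\mathbb E\big[\sum_{i'\ne i}\beta_{i'}^2\mid\theta_i\big]\le9r^{-t}$. Thus $\mathbb E\sum_{i\ne i'}\beta_i^2\beta_{i'}^2\le81r^{-2t}$, and $v_2$ contributes at most $1296\,\tau^{-4}r^{2-2t}\le1296\,\tau^{-4}r^{-t}$. Adding the three bounds proves (ii). ∎

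## D Proof of Corollary 5.3

The upper bound is Theorem 4.1 with $\mu=\Lambda d$ and $M=e^\Lambda$.

For the lower bound, modify the family of Section C. Take $a=\min\{1/144,\Lambda/2\}$ and $r=\lfloor p/(4t\ell+2)\rfloor$. Replace each source by a group of $\ell$ parentless nodes with a common rate $\lambda$, and give the isolated nodes the same rate. For an integer $z\ge2$, define the sign of a group with values $x\in\mathbb N^\ell$ by

$$\chi(x)=2\cdot\mathbf 1(x=0)-(-1)^{\#\{k:\ x_k\ge z\}}\in\{-1,1\}.$$

Its mean is

$$2e^{-\ell\lambda}-\big(1-2\,\mathbb P(\mathrm{Poisson}(\lambda)\ge z)\big)^\ell .$$

This tends to $1$ as $\lambda\to0$. Since $\ell\Lambda>\log2$, it is negative at $\lambda=\Lambda$ once $z$ is large. Fix such a $z$, and choose $\lambda\in(0,\Lambda)$ at which the mean is zero.

All rates are now at most $\Lambda$, and the in-degree is $t\ell+1\le d$. Changing one coordinate of a group from $1$ to $z$ flips $\chi$, whatever the other coordinates are. So pointwise (A1) holds with some $m>0$ depending only on $\Lambda$.

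The proof of Theorem 5.1(b) used only that the sources are independent coordinates with uniform signs. It therefore applies with each group as one coordinate, and gives the bound $\Omega(p^{t+1})$. ∎
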